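\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}[2]{D\left(#1\,\middle\|\,#2\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{The Generalization Error of the Gibbs Algorithm\\ up to Universal Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalization error of the Gibbs algorithm, i.e., of empirical risk minimization with relative entropy regularization (ERM-RER), is determined up to universal constant factors. The result covers every $\sigma$-finite reference measure, regularization factor, dataset size $n$, and finite nonnegative loss, provided that the data points are independent, the Gibbs measure exists, and the expected training and test risks are finite. The generalization error is shown to be comparable to the expectation of a chaining integral, which measures how much mass the law of the output places near the sampled model. Distances are evaluated on the training dataset and on an independent copy of it, and the regularization factor is the scale at which the integral is cut off. The same formula, without cutoff, holds for penalized empirical risk minimization with an integrable penalty. A second characterization, whose constants appear inside a log-partition function, involves the reference measure instead of the law of the output. If the data points are also identically distributed, the loss of each model varies by at most $b$, and the regularization factor is at least $4b/n$, this characterization needs only the reference measure, the population risk, and the variances of the loss differences. An example shows that the order $1/n$ of this threshold cannot be lowered.
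\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} Gibbs algorithm samples a model from the solution to the problem of empirical risk minimization with relative entropy regularization (ERM-RER). It has two parameters, a reference measure $Q$ on the models and a regularization factor $\lambda$. Perlaza, Bisson, Esnaola, Jean-Marie, and Rini \cite{perlaza} studied this problem for $\sigma$-finite reference measures. They wrote the generalization error as an expected \emph{sensitivity} to deviations towards the law of the output, which they call the barycenter. They also extended to $\sigma$-finite measures the identity of \cite{aminian}, by which this error is $\lambda$ times the sum of the mutual and lautum information \cite{palomar} between model and dataset. As an open direction, they proposed to describe generalization through the sensitivity to deviations towards Gibbs measures trained on other datasets.

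The identity does not tell which features of the reference measure and of the loss make the generalization error large. That question has mostly been approached through upper bounds. For bounded losses and $n$ data points, the error is at most of order $1/(n\lambda)$ \cite{xu}. Finer bounds use the mass that $Q$ gives to good models \cite{zhang,catoni,kuzborskij,wangyang}, conditional mutual information \cite{steinke}, or chaining \cite{audibert,asadi,hafez,wangmao,chu23}. An upper bound alone, however, leaves open whether the quantity appearing in it is the cause of overfitting in a given problem.

In this work, a geometric quantity is shown to bound the generalization error $\sfG$ from both sides. Assume that the data points are independent, that the Gibbs measure exists, and that the loss and the expected risks are finite. Then, up to universal constant factors,
\begin{equation}\label{EqIntro}
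\sfG\ \asymp\ \E\int_{\lambda}^{\infty}-\log\left(\int e^{-d_t(\Theta,\theta')}\dd P_\Theta(\theta')\right)\dd t .
\end{equation}
Here, $\Theta$ is the sampled model and $P_\Theta$ is the barycenter. The function $d_t$ is a truncated squared distance at scale $t$, computed from the losses on the training dataset and on an independent copy of it. No convexity, smoothness, or sub-Gaussianity is assumed, and $\lambda$ is arbitrary. In particular, \eqref{EqIntro} covers the range $\lambda\ll1/n$, in which the algorithm can memorize individual data points. With $\lambda=0$, it also holds for penalized empirical risk minimization with an integrable penalty.

The barycenter can be eliminated from the description. For a fixed pair of datasets, the average of the sensitivity proposed in \cite{perlaza} lies between two values of one variational expression in $Q$. Suppose in addition that the data points are identically distributed, that the loss of each model varies by at most $b$, and that $n\lambda\geqslant4b$. The datasets can then be eliminated as well, and the data distribution enters only through the population risk and the variances of the loss differences. This yields a comparison principle between learning problems, and explicit rates.

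The closest earlier results concern suprema of random processes. The majorizing measure theorem \cite{talagrand87} and the Bernoulli theorem \cite{bl} characterize expected suprema of Gaussian and Bernoulli processes. The decomposition theorem \cite{bm,talagrand21} describes two-sided suprema of empirical processes over a whole class. Soft maxima of Gaussian processes are bounded in \cite{chu25}. Liu \cite{liu25,liu26} obtained two-sided rate-distortion integrals for Gaussian processes, including a truncated integral under an information constraint, which is the Gaussian counterpart of \eqref{EqIntro}. Zadik \cite{zadik} derived the majorizing measure theorem by integrating an estimation error over the noise level. Liu and Zadik \cite{lz} used that method with Cauchy noise to prove the Bernoulli theorem and a version of it with a prescribed law of the index.\footnote{The preprints \cite{liu25,liu26,zadik,lz} are described from memory. No proof below relies on their statements.}

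Three ideas are taken from this literature: the truncated distances \cite{talagrand21}, the exchange of data points between two datasets \cite{catoni,steinke}, and the use of estimation in Cauchy noise \cite{zadik,lz}. Three steps are added. The first is a lower bound for Bernoulli processes at every positive regularization factor (Lemma~\ref{LemLower}). The second replaces a measure that depends on the datasets by the single measure $P_\Theta$ (Lemma~\ref{LemFixed}). Symmetrization does not suffice for this, because the generalization error controls deviations of the empirical risk in one direction only. The third passes from the barycenter to the reference measure (Section~\ref{SecRef}).

Section~\ref{SecERM} sets up the problem, and Section~\ref{SecComplexity} defines the integral in \eqref{EqIntro}. Section~\ref{SecPair} treats a fixed pair of datasets. Section~\ref{SecGen} contains the main result, Theorem~\ref{ThmMain}, and its version for $\lambda=0$. Section~\ref{SecRef} gives the characterizations in terms of the reference measure, with two examples. Section~\ref{SecEnd} concludes.

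\section{The ERM-RER Problem}\label{SecERM}

Let $\cM$ and $\cZ$ be standard Borel spaces of \emph{models} and \emph{data points}, and let the loss $\ell:\cM\times\cZ\to[0,\infty)$ be measurable. For a dataset $z=(z_1,\ldots,z_n)$ and a probability measure $P$ on $\cM$, the empirical risk and its expectation are
\begin{equation}
\sfL_z(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad \sfR_z(P)=\int\sfL_z\dd P .
\end{equation}
Let $Q$ be a nonzero $\sigma$-finite measure on $\cM$ and let $\lambda>0$. The ERM-RER problem asks for the minimizer of $\sfR_z(P)+\lambda\KL{P}{Q}$ among probability measures. When the denominator below is finite, its solution \cite[Section III]{perlaza} is the Gibbs measure $P_z$ given by
\begin{equation}\label{EqGibbs}
\frac{\mathrm{d}P_z}{\mathrm{d}Q}(\theta)=\frac{e^{-\sfL_z(\theta)/\lambda}}{\int e^{-\sfL_z/\lambda}\dd Q}.
\end{equation}

\subsection{Notation and Main Assumptions}

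An \emph{algorithm} is a Markov kernel from $\cZ^n$ to $\cM$, and the Gibbs algorithm is $z\mapsto P_z$. The training dataset is $Z$, the output is $\Theta$, and $Z'$ is a copy of $Z$ independent of $(Z,\Theta)$. The law $P_\Theta$ of $\Theta$ is the \emph{barycenter}. All statements on random datasets are made under the following assumptions.
\begin{itemize}
\item[(A1)] The data points $Z_1,\ldots,Z_n$ are independent.
\item[(A2)] The expectations $\E\sfL_Z(\Theta)$ and $\E\sfL_{Z'}(\Theta)$ are finite.
\item[(A3)] For the Gibbs algorithm, the denominator in \eqref{EqGibbs} is almost surely finite.
\end{itemize}
Two standard facts are used throughout. The first is the variational inequality
\begin{equation}\label{EqDV}
\int f\dd\rho-\KL{\rho}{\mu}\leqslant\log\int e^f\dd\mu
\end{equation}
for probability measures $\rho$ and $\mu$, with equality when $\mathrm{d}\rho\propto e^f\mathrm{d}\mu$. The second is the identity
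\begin{equation}\label{EqComp}
\E\KL{P_{U|V}}{\rho}=I(U;V)+\KL{P_U}{\rho},
\end{equation}
where $P_U$ and $P_{U|V}$ are the law and the conditional law of $U$.

\subsection{Generalization Error}

The generalization error of an algorithm is $\sfG=\E[\sfL_{Z'}(\Theta)-\sfL_Z(\Theta)]$. For the Gibbs algorithm, it satisfies \cite{aminian}, \cite[Section XI]{perlaza}
\begin{equation}\label{EqIL}
\sfG=\lambda\,I(Z;\Theta)+\lambda\,\E\KL{P_\Theta}{P_Z}.
\end{equation}
The assumptions above suffice for this identity. Indeed, the normalizing constants cancel in $\KL{P_Z}{P_{Z'}}+\KL{P_{Z'}}{P_Z}$, so that $\lambda\,\E\KL{P_Z}{P_{Z'}}=\sfG$ by symmetry. Then \eqref{EqComp} gives \eqref{EqIL}.

\subsection{Pairs of Datasets and Sensitivity}

Let $w=(x,x')\in\cZ^n\times\cZ^n$ be a pair of datasets, and let $\sfL_w=(\sfL_x+\sfL_{x'})/2$ be the empirical risk of their aggregation. For $\eps\in\{-1,1\}^n$, the dataset $w^\eps$ has $i$-th entry $x_i$ if $\eps_i=1$, and $x_i'$ otherwise. Define $a:\cM\to\mathbb{R}^n$ by
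\begin{equation}\label{Eqa}
a_i(\theta)=\frac{\ell(\theta,x_i')-\ell(\theta,x_i)}{2n},\qquad\text{so that}\qquad \sfL_{w^\eps}=\sfL_w-\ip{\eps}{a}.
\end{equation}
From here on, $\eps$ is uniformly distributed. For any algorithm, $\nu_w$ denotes the law of its output on the dataset $w^\eps$, averaged over $\eps$.

Suppose that the $2^n$ Gibbs measures $P_{w^\eps}$ exist. By the Cauchy--Schwarz inequality, so does the probability measure $\mathrm{d}\mu_w\propto e^{-\sfL_w/\lambda}\mathrm{d}Q$. Moreover,
\begin{equation}\label{EqTilt}
\mathrm{d}P_{w^\eps}\propto e^{\ip{\eps}{a}/\lambda}\dd\mu_w,\qquad
\int e^{\|a\|_1/\lambda}\dd\mu_w<\infty,\qquad
\varphi_w\triangleq\E\log\int e^{\ip{\eps}{a}/\lambda}\dd\mu_w\geqslant0 .
\end{equation}
The second relation follows by summing over the sign vectors, and the third from Jensen's inequality. Since $\E\eps=0$, every probability measure $\rho$ with $\int\|a\|_1\dd\rho<\infty$ satisfies
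\begin{equation}\label{EqRev}
\E\KL{\rho}{P_{w^\eps}}=\KL{\rho}{\mu_w}+\varphi_w .
\end{equation}

\begin{definition}[Cross Sensitivity]
The pair $w$ is \emph{admissible} if all the measures $P_{w^\eps}$ exist and $\sfL_w$ is integrable with respect to each of them. Its \emph{cross sensitivity} is
\begin{equation}
g(w)=\E\left[\sfR_{w^{-\eps}}(P_{w^\eps})-\sfR_{w^{-\eps}}(P_{w^{-\eps}})\right].
\end{equation}
\end{definition}

In the terminology of \cite{perlaza}, the bracket is the sensitivity to a deviation from the Gibbs measure of one half of the data towards that of the other half. Let $\Theta\sim P_{w^\eps}$ given $\eps$. Replacing $\eps$ by $-\eps$ in the second term and using \eqref{Eqa}, \eqref{EqTilt}, and \eqref{EqComp} gives
\begin{equation}\label{Eqg}
\tfrac12\,g(w)=\E\ip{\eps}{a(\Theta)}=\lambda\big(I(\eps;\Theta)+\KL{\nu_w}{\mu_w}+\varphi_w\big).
\end{equation}
Let $W=(X,X')$ consist of two independent copies of $Z$, independent of $\eps$. The training and test datasets may be realized as $Z=W^\eps$ and $Z'=W^{-\eps}$. Hence, for the Gibbs algorithm, $W$ is almost surely admissible and $\sfG=\E g(W)$.

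\section{The Complexity of a Model}\label{SecComplexity}

Given a pair $w$ and a scale $t>0$, let
\begin{equation}
d_t(\theta,\theta')=\sum_{i=1}^n\min\left\{1,\frac{(a_i(\theta)-a_i(\theta'))^2}{t^2}\right\}.
\end{equation}
This function does not change when $x_i$ and $x_i'$ are exchanged. It is therefore the same for $W$ and for $(Z,Z')$.

\begin{definition}[Complexity]\label{DefC}
Let $\rho$ be a probability measure on $\cM$ and let $\lambda\geqslant0$. The \emph{complexity} of a model $\theta$ relative to $\rho$ is
\begin{equation}
\sfC_\rho(\theta)=\int_\lambda^\infty h_\rho(\theta,t)\dd t,\qquad\text{where}\qquad
h_\rho(\theta,t)=-\log\int e^{-d_t(\theta,\theta')}\dd\rho(\theta').
\end{equation}
The \emph{population} versions $\bar h_\rho$ and $\bar\sfC_\rho$ are obtained by replacing $d_t(\theta,\theta')$ with its expectation $\bar d_t(\theta,\theta')$ over $W$.
\end{definition}

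The dependence on $w$ is left implicit. By \eqref{EqDV}, the function $h_\rho$ is itself the optimal value of an ERM-RER problem:
\begin{equation}\label{EqVar}
h_\rho(\theta,t)=\min_\kappa\left\{\int d_t(\theta,\cdot)\dd\kappa+\KL{\kappa}{\rho}\right\},
\end{equation}
with minimizer $\mathrm{d}\kappa\propto e^{-d_t(\theta,\cdot)}\mathrm{d}\rho$. It is the cost of imitating $\theta$ at scale $t$ by models drawn from $\rho$, when each index can be given up at unit cost. The same formula holds for $\bar h_\rho$. The next lemma shows that this cost cannot drop abruptly as the scale grows.

\begin{lemma}\label{LemScale}
Let $H(t)$ be $h_\rho(\theta,t)$, or $\bar h_\rho(\theta,t)$, or an average of such functions. For all $t>0$ and $c\geqslant1$,
\begin{equation}\label{EqScale}
tH(t)\leqslant\int_t^\infty H,\qquad tH(t)\leqslant2\int_t^{2t}H,\qquad \int_t^\infty H\leqslant c\int_{ct}^\infty H .
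\end{equation}
Moreover, for fixed $\theta$ and $\rho$, it holds that $\bar h_\rho(\theta,t)\leqslant2\,\E h_\rho(\theta,t)$, where the expectation is over $W$.
\end{lemma}
\begin{IEEEproof}
The bound $d_{ct}\geqslant d_t/c^2$ and the concavity of $u\mapsto u^{1/c^2}$ give $H(ct)\geqslant H(t)/c^2$. Integration yields \eqref{EqScale}. Since $e^{-u}\leqslant1-u/2$ on $[0,1]$, assumption (A1) implies $\E e^{-d_t}\leqslant e^{-\bar d_t/2}$. Two applications of Jensen's inequality give $\E h_\rho\geqslant-\log\int e^{-\bar d_t/2}\dd\rho\geqslant\bar h_\rho/2$.
\end{IEEEproof}

\section{Sensitivity for a Fixed Pair of Datasets}\label{SecPair}

In this section, the pair $w$ is fixed and no statistical assumption is made on it.

\subsection{An Upper Bound}

The upper bound is a chaining argument in the spirit of \cite{asadi,talagrand21}. It applies to every algorithm.

\begin{lemma}\label{LemUpper}
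Let $\Theta$ be jointly distributed with $\eps$, with $\E\|a(\Theta)\|_1<\infty$. Let $\rho$ be a probability measure and $H(t)=\E h_\rho(\Theta,t)$. Then, for all $T>0$,
\begin{equation}
\E\ip{\eps}{a(\Theta)}\leqslant T\sqrt{2\,I(\eps;\Theta)\,H(T)}+21\int_T^\infty H(t)\dd t .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{AppUpper}.
\end{IEEEproof}

\subsection{A Lower Bound}

The lower bound uses an auxiliary estimation problem. Let $\delta_t(u)=u^2/(u^2+4t^2)$. For a real random variable $U$ and an observation $O$, define
\begin{equation}
\Var_t(U|O)=\E\,\delta_t(U-U^*),
\end{equation}
where $U^*$ is a conditionally independent copy of $U$ given $O$. If $\xi$ is a Laplace variable of scale $1/(2t)$, independent of everything else, then $\delta_t(u)=\frac12\E|1-e^{\mathrm{i}\xi u}|^2$. This has two consequences. First, $\sqrt{\delta_t}$ is subadditive. Second, $\Var_t(U|O)=1-\E\big|\E[e^{\mathrm{i}\xi U}|O,\xi]\big|^2$, so additional observations cannot increase $\Var_t$.

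Let $\rho$ be a probability measure with $\int\|a\|_1\dd\rho<\infty$. Let $\Theta\sim\rho$, $A=a(\Theta)$, and $Y_t=A+tC$, where $C$ has independent standard Cauchy entries and is independent of $\Theta$. Define
\begin{equation}\label{EqJV}
J_\rho(t)=I(A;Y_t),\qquad V_\rho(t)=\sum_{i=1}^n\Var_t\big(A_i\,\big|\,Y_t^{-i}\big),
\end{equation}
where the superscript $-i$ removes the $i$-th entry.

\begin{lemma}\label{LemLower}
Assume that all the measures $P_{w^\eps}$ exist and that $\int\|a\|_1\dd\rho<\infty$. Then,
\begin{align}
\int h_\rho(\theta,2t)\dd\rho(\theta)&\leqslant J_\rho(t)+2V_\rho(t)\quad\text{for all }t>0,\label{EqLowA}\\
\int_{4\pi\lambda}^\infty\big(J_\rho(t)+2V_\rho(t)\big)\dd t&\leqslant4\pi\lambda\,\E\KL{\rho}{P_{w^\eps}}.\label{EqLowB}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{AppLower}.
\end{IEEEproof}

Combining \eqref{EqLowA}, \eqref{EqLowB}, and the last inequality in \eqref{EqScale} with $c=8\pi$ yields
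\begin{equation}\label{EqLowC}
\int\sfC_\rho\dd\rho\leqslant64\pi^2\lambda\,\E\KL{\rho}{P_{w^\eps}}.
\end{equation}
The two bounds match for the Gibbs algorithm, as stated next.

\begin{theorem}\label{ThmPair}
For every admissible pair $w$ and every probability measure $\rho$ on $\cM$,
\begin{equation}
\frac1{320}\int\sfC_{\nu_w}\dd\nu_w\leqslant g(w)\leqslant60\int\sfC_\rho\dd\nu_w .
\end{equation}
\end{theorem}
\begin{IEEEproof}
From \eqref{EqRev} and \eqref{Eqg},
\begin{equation}\label{EqCondLautum}
\lambda\,\E\KL{\nu_w}{P_{w^\eps}}\leqslant g(w)/2 .
\end{equation}
The lower bound follows from \eqref{EqLowC}, as $32\pi^2<320$. For the upper bound, let $y=g(w)/2$ and $M=\int\sfC_\rho\dd\nu_w$, and apply Lemma~\ref{LemUpper} with $T=\lambda$. By \eqref{Eqg}, $\lambda I(\eps;\Theta)\leqslant y$, and by \eqref{EqScale}, $\lambda H(\lambda)\leqslant M$. Hence,
$y\leqslant\sqrt{2yM}+21M\leqslant y/7+49M/2$, which gives $y\leqslant30M$.
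\end{IEEEproof}

\section{The Generalization Error}\label{SecGen}

The lower bound in Theorem~\ref{ThmPair} measures complexity relative to $\nu_w$, which depends on the datasets. The following lemma replaces $\nu_w$ by the barycenter. In it, $J_{\nu_W}$ and $V_{\nu_W}$ are the quantities in \eqref{EqJV} for the pair $W$ and the measure $\nu_W$.

\begin{lemma}\label{LemFixed}
Every algorithm satisfying (A1) and (A2) satisfies, for all $t>0$,
\begin{equation}
\E\,h_{P_\Theta}(\Theta,2t)\leqslant289\int\bar h_{P_\Theta}(\theta,2t)\dd P_\Theta(\theta)+288\,\E\big[J_{\nu_W}(t)+V_{\nu_W}(t)\big].
\end{equation}
On the left-hand side, $\Theta$ is trained on $Z$ and the distances are those of the pair $(Z,Z')$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{AppFixed}.
\end{IEEEproof}

\subsection{The Gibbs Algorithm}

The main result of this work is the following.

\begin{theorem}\label{ThmMain}
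Under (A1)--(A3), the generalization error of the Gibbs algorithm with a $\sigma$-finite reference measure $Q$ and a regularization factor $\lambda>0$ satisfies
\begin{equation}\label{EqMain}
10^{-6}\,\E\,\sfC_{P_\Theta}(\Theta)\ \leqslant\ \sfG\ \leqslant\ 60\,\inf_\rho\E\,\sfC_\rho(\Theta)\ \leqslant\ 60\,\E\,\sfC_{P_\Theta}(\Theta).
\end{equation}
The complexity is computed with the pair $(Z,Z')$, and the infimum is over probability measures that do not depend on the datasets.
\end{theorem}
\begin{IEEEproof}
The upper bounds follow by averaging Theorem~\ref{ThmPair} over $W$. For the lower bound, let $T=4\pi\lambda$. By (A2), $\int\|a\|_1\dd P_\Theta<\infty$ for almost every pair. Lemma~\ref{LemScale}, Lemma~\ref{LemLower} with $\rho=P_\Theta$, and \eqref{EqIL} give
\begin{equation}\label{EqStepA}
\int_T^\infty\!\!\int\bar h_{P_\Theta}(\theta,2t)\dd P_\Theta(\theta)\dd t\leqslant8\pi\lambda\,\E\KL{P_\Theta}{P_Z}\leqslant8\pi\sfG .
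\end{equation}
Inequality \eqref{EqLowB} with $\rho=\nu_W$, together with \eqref{EqCondLautum}, gives
\begin{equation}\label{EqStepB}
\int_T^\infty\E\big[J_{\nu_W}(t)+V_{\nu_W}(t)\big]\dd t\leqslant4\pi\lambda\,\E\KL{\nu_W}{P_{W^\eps}}\leqslant2\pi\sfG .
\end{equation}
Integrating Lemma~\ref{LemFixed} over $t\geqslant T$ and changing variables yields
\begin{equation}\label{EqStepC}
\int_{8\pi\lambda}^\infty\E\,h_{P_\Theta}(\Theta,t)\dd t\leqslant2\,(289\cdot8\pi+288\cdot2\pi)\,\sfG=5776\,\pi\,\sfG .
\end{equation}
By \eqref{EqScale}, $\E\,\sfC_{P_\Theta}(\Theta)\leqslant46208\,\pi^2\sfG\leqslant10^6\,\sfG$.
\end{IEEEproof}

Theorem~\ref{ThmMain} shows that whenever a Gibbs algorithm generalizes, one chaining bound with one data-independent measure proves it, at the correct order. The upper bound in Theorem~\ref{ThmPair} remains valid when $\rho$ depends on the pair $W$. Such a dependence therefore improves \eqref{EqMain} by at most a constant factor.

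\subsection{Penalized Empirical Risk Minimization}

The formula extends to $\lambda=0$, with a penalty in the role of the reference measure.

\begin{theorem}\label{ThmZero}
Let $r:\cM\to[0,\infty)$ be measurable, and let the output $\Theta$ of an algorithm almost surely minimize $\sfL_Z+r$. Assume (A1), (A2), and $\E r(\Theta)<\infty$. Then \eqref{EqMain} holds with $\lambda=0$ in Definition~\ref{DefC}.
\end{theorem}
\begin{IEEEproof}
For every algorithm, $\sfG=2\,\E\ip{\eps}{a(\Theta)}$. Apply Lemma~\ref{LemUpper} given $W$ and let $T\to0$. Its first term vanishes because $I(\eps;\Theta)\leqslant n\log2$ and $H\leqslant n$. This proves the upper bounds.

For the lower bound, fix $\lambda>0$ and a probability measure $\rho$, and let $P_z^\rho$ be the Gibbs measure for the finite reference measure $e^{-r/\lambda}\mathrm{d}\rho$. Then,
\begin{equation}
\lambda\KL{\rho}{P^\rho_z}=\int(\sfL_z+r)\dd\rho+\lambda\log\int e^{-(\sfL_z+r)/\lambda}\dd\rho\leqslant\int(\sfL_z+r)\dd\rho-\inf_\theta(\sfL_z+r)(\theta).
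\end{equation}
At $z=W^\eps$, the right-hand side has expectation $\sfG$ when $\rho=P_\Theta$, and $\sfG/2$ when $\rho=\nu_W$. The quantities $J_\rho$ and $V_\rho$ do not involve the reference measure. Hence \eqref{EqStepA} and \eqref{EqStepB} hold with these Gibbs measures, and \eqref{EqStepC} follows. It remains to let $\lambda\to0$.
\end{IEEEproof}

The choice $r=0$ gives empirical risk minimization. If the population risk $\sfL=\E\sfL_Z$ is bounded, the choice $r=\sup\sfL-\sfL$ gives $\sfG=\E\sup_\theta(\sfL-\sfL_Z)(\theta)$, whenever this supremum has a measurable maximizer. Theorem~\ref{ThmZero} thus also describes one-sided suprema of empirical processes.

\section{The Role of the Reference Measure}\label{SecRef}

The barycenter is produced by the algorithm, whereas the reference measure is chosen in advance. This section gives bounds that involve only the latter. Throughout, $\gamma_1=1/1300$ and $\gamma_2=90$.

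\subsection{Arbitrary Regularization Factors}

For an admissible pair $w$ and $\gamma>0$, define
\begin{equation}\label{EqGamma}
\Gamma_w(\gamma)=\inf_\rho\ \lambda\log\frac{\int e^{-(\sfL_w-\gamma\sfC_\rho)/\lambda}\dd Q}{\int e^{-\sfL_w/\lambda}\dd Q},\qquad
\Xi_w=\sup_\rho\left\{\gamma_1\int\sfC_\rho\dd\rho-\lambda\KL{\rho}{\mu_w}\right\}.
\end{equation}
The infimum is over all probability measures, and the supremum is over those with finite relative entropy. The expression under the infimum is the drop in the optimal ERM-RER value when the risk of each model is lowered by $\gamma$ times its complexity.

\begin{theorem}\label{ThmRef}
Every admissible pair $w$ satisfies
\begin{equation}
\Gamma_w(\gamma_1)\leqslant\Xi_w\leqslant g(w)\leqslant\Gamma_w(\gamma_2).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppRef}.
\end{IEEEproof}

Each choice of $\rho$ in $\Gamma_w(\gamma_2)$ gives an upper bound, and each choice in $\Xi_w$ gives a lower bound. Theorem~\ref{ThmRef} states that the best bounds of the two kinds meet, up to the value of $\gamma$.

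\subsection{Regularization Factors of Order at Least $1/n$}

Consider the following additional assumption.
\begin{itemize}
\item[(A4)] The data points are identically distributed, and there is a constant $b\leqslant n\lambda/4$ such that $|\ell(\theta,u)-\ell(\theta,u')|\leqslant b$ for all $\theta\in\cM$ and $u,u'\in\cZ$.
\end{itemize}
The loss may still be unbounded as a function of the model, so $Q$ may be infinite. Let $\sfL=\E\sfL_Z$ be the population risk, and let $\sigma^2(\theta,\theta')$ be the variance of $\ell(\theta,Z_1)-\ell(\theta',Z_1)$. Under (A4), the truncation in $d_t$ is inactive for $t\geqslant\lambda$, and thus
\begin{equation}\label{EqCbar}
\bar\sfC_\rho(\theta)=\int_\lambda^\infty-\log\left(\int\exp\left(-\frac{\sigma^2(\theta,\theta')}{2nt^2}\right)\dd\rho(\theta')\right)\dd t .
\end{equation}
Since $|\sfL-\sfL_z|\leqslant b$, the probability measure $\mathrm{d}\mu\propto e^{-\sfL/\lambda}\mathrm{d}Q$ exists. Define $\bar\Gamma$ and $\bar\Xi$ as in \eqref{EqGamma}, with $\sfL$, $\mu$, and $\bar\sfC_\rho$ in place of $\sfL_w$, $\mu_w$, and $\sfC_\rho$.

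\begin{theorem}\label{ThmPop}
Under (A1)--(A4), the Gibbs algorithm satisfies
\begin{gather}
\gamma_1\int\bar\sfC_{P_\Theta}\dd P_\Theta\leqslant\sfG\leqslant30\,\inf_\rho\int\bar\sfC_\rho\dd P_\Theta,\label{EqPopA}\\
\bar\Gamma(\gamma_1)\leqslant\bar\Xi\leqslant\sfG\leqslant\bar\Gamma(\gamma_2).\label{EqPopB}
\end{gather}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppPop}.
\end{IEEEproof}

The bounds in \eqref{EqPopB} depend only on $Q$, $\lambda$, $\sfL$, and $\sigma^2/n$. They allow two generalization errors to be compared without computing either of them.

\begin{corollary}\label{CorCompare}
Consider two problems satisfying (A1)--(A4), with the same models, reference measure, regularization factor, and population risk. Let $K=\gamma_2/\gamma_1$. If $\sigma_1^2/n_1\leqslant\alpha^2\sigma_2^2/n_2$ everywhere, with $0<\alpha\leqslant1/K$, then $\sfG_1\leqslant K\alpha\,\sfG_2$.
\end{corollary}
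\begin{IEEEproof}
A change of variables in \eqref{EqCbar} shows that the complexity in the first problem is at most $\alpha$ times that in the second. Hence, by \eqref{EqPopB} and Jensen's inequality,
$\sfG_1\leqslant\bar\Gamma_2(\alpha\gamma_2)\leqslant K\alpha\,\bar\Gamma_2(\gamma_1)\leqslant K\alpha\,\sfG_2$.
\end{IEEEproof}

For instance, under these assumptions, enlarging a dataset from $n$ to $m\geqslant K^2n$ points multiplies the generalization error by at most $K\sqrt{n/m}$. This quantifies the benefit of aggregating datasets suggested in \cite[Section XI]{perlaza}. The first example evaluates the formula.

\begin{example}
Let the data points be independent and identically distributed, let $\ell$ take values in $[0,1]$, and let $\sfL$ be constant, as in binary classification with purely random labels. Let $Q$ be a probability measure, so that $\mu=Q$. Assume that, for some $p>0$, the quantity $-\log Q\{\theta':\sigma(\theta,\theta')\leqslant u\}$ lies between $c_1u^{-p}$ and $c_2u^{-p}$ for all $\theta$ and all $u\leqslant u_0$. Then $k(s)=-\log\int e^{-\sigma^2(\theta,\cdot)/s^2}\dd Q$ satisfies
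\begin{equation}
\min\{u^2/s^2,\,c_1u^{-p}\}-\log2\leqslant k(s)\leqslant u^2/s^2+c_2u^{-p}.
\end{equation}
The choice $u=s^{2/(p+2)}$ gives $k(s)\asymp s^{-2p/(p+2)}$ for small $s$. For larger $s$, $k(s)\asymp s^{-2}$, because $s^2k(s)$ is nondecreasing and at most one. Take $\rho=Q$ in both $\bar\Xi$ and $\bar\Gamma$. For $\lambda\geqslant4/n$, this gives
\begin{equation}
\sfG\asymp
\begin{cases}
1/(n\lambda)&\text{if }\lambda\sqrt n\geqslant1,\\
n^{-1/2}&\text{if }\lambda\sqrt n<1\text{ and }p<2,\\
n^{-1/2}\log\big(e/(\lambda\sqrt n)\big)&\text{if }\lambda\sqrt n<1\text{ and }p=2,\\
n^{-1/2}(\lambda\sqrt n)^{-(p-2)/(p+2)}&\text{if }\lambda\sqrt n<1\text{ and }p>2,
\end{cases}
\end{equation}
with constants depending only on $p$, $c_1$, $c_2$, and $u_0$. When $\lambda$ is of order $1/n$, the classical bound $1/(n\lambda)$ is too large by a power of $n$.
\end{example}

The second example shows why the datasets appear in Theorems~\ref{ThmMain} and~\ref{ThmRef}.

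\begin{example}
Let the data points be independent and uniform on $\{1,\ldots,N\}$, with $\cM=\{0,1\}^N$ and $\ell(\theta,j)=1-\theta_j$. Write $\eta=1/(n\lambda)$. Under $Q$, let the entries of $\theta$ be independent Bernoulli variables with mean $e^{-\eta}$. They remain independent under $P_Z$. An entry equals one with probability at least $1/2$ if its index occurs in $Z$, and with probability $e^{-\eta}$ otherwise. Hence, $\sfG\geqslant1/2-e^{-\eta}-n/N$.

On the other hand, the point mass $\rho$ at the zero vector gives $\bar\sfC_\rho(\theta)\leqslant\eta\|\theta\|_1/(2N)$. Under $\mu$, the entries are independent, with a common mean $q_N$ that tends to $e^{-\eta}$ as $N\to\infty$. Thus,
\begin{equation}
\bar\Gamma(\gamma)\leqslant\lambda N\log\Big(1+q_N\big(e^{\gamma\eta/(2\lambda N)}-1\big)\Big)\longrightarrow\tfrac12\gamma\eta e^{-\eta}.
\end{equation}
For any fixed $\gamma$, the inequality $\sfG\leqslant\bar\Gamma(\gamma)$ therefore fails when $n\lambda$ is a sufficiently small constant and $N$ is large.
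\end{example}

\section{Conclusions and Final Remarks}\label{SecEnd}

For independent data points and finite expected risks, the generalization error of the Gibbs algorithm has been identified, within universal factors, with a chaining integral cut off at the regularization factor. This holds for every $\sigma$-finite reference measure for which the algorithm is defined. The averaged sensitivity between Gibbs measures trained on complementary datasets obeys a formula of the same kind, without statistical assumptions. Under (A4), second moments of the loss are enough to describe the geometry. Below a regularization factor of order $1/n$ they are not, because individual data points can be memorized.

Three limitations remain. The constants are large and have not been optimized, so the results determine orders of magnitude only. The formulas involve a second dataset or the data distribution, and are not estimators based on the training dataset alone. Finally, the identity \eqref{EqIL} holds for dependent data points, whereas the proof of Theorem~\ref{ThmMain} uses independence.

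\appendices

\section{Proof of Lemma~\ref{LemUpper}}\label{AppUpper}

Let $U$ be a bounded random vector jointly distributed with $\eps$. Apply \eqref{EqDV} to $s\ip{\eps}{U}-s^2\|U\|_2^2/2$, with the joint law and the product of the marginals. Using $\cosh u\leqslant e^{u^2/2}$ and optimizing over $s>0$ gives
\begin{equation}\label{EqMI}
\E\ip{\eps}{U}\leqslant\sqrt{2\,I(\eps;U)\,\E\|U\|_2^2}.
\end{equation}

Let $A=a(\Theta)$ and $t_k=2^kT$, and fix an integer $m\geqslant1$. Given $(\eps,\Theta)$, draw $\Theta_0,\ldots,\Theta_{m-1}$ independently, with $\Theta_k$ distributed as the minimizer in \eqref{EqVar} at $(\Theta,t_k)$. Let $B_k=a(\Theta_k)$ for $k<m$, and $B_m=0$. Define
\begin{equation}
e_{k,i}=\min\{1,(A_i-B_{k,i})^2/t_k^2\},\qquad E_k=\E\sum_ie_{k,i},\qquad I_k=I(\Theta;B_k).
\end{equation}
By \eqref{EqVar} and \eqref{EqComp}, $I_k+E_k\leqslant H(t_k)$ for $k<m$. Also, $I_m=0$, and $t_mE_m=\E\sum_i\min\{t_m,A_i^2/t_m\}\to0$ as $m\to\infty$, by dominated convergence.

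Let $\clip_t$ project each entry of a vector onto $[-t,t]$. Define
\begin{equation}
R_k=\clip_{t_k}(A-B_k),\qquad U_k=\clip_{3t_k}(B_k-B_{k+1}).
\end{equation}
If $e_{k,i}<1$ and $e_{k+1,i}<1$, no clipping occurs at the index $i$. In that case, $R_{k+1,i}-R_{k,i}=U_{k,i}$, and $U_{k,i}^2\leqslant5t_k^2(e_{k,i}+e_{k+1,i})$ by the Cauchy--Schwarz inequality. Otherwise, $e_{k,i}+e_{k+1,i}\geqslant1$. In both cases,
\begin{equation}
|R_{k+1,i}-R_{k,i}-U_{k,i}|\leqslant6t_k(e_{k,i}+e_{k+1,i}),\qquad U_{k,i}^2\leqslant9t_k^2(e_{k,i}+e_{k+1,i}).
\end{equation}
Data processing and conditional independence give $I(\eps;U_k)\leqslant I(\Theta;B_k,B_{k+1})\leqslant I_k+I_{k+1}$. Write $I'=I_k+I_{k+1}$ and $E'=E_k+E_{k+1}$. From \eqref{EqMI},
\begin{equation}\label{EqLink}
\E\ip{\eps}{R_{k+1}-R_k}\leqslant t_k\big(\sqrt{18I'E'}+6E'\big)\leqslant7t_k(I'+E').
\end{equation}
Moreover, $I(\eps;R_0)\leqslant I(\eps;\Theta)$ and $\E\|R_0\|_2^2=T^2E_0$. Hence, $\E\ip{\eps}{R_0}\leqslant T\sqrt{2I(\eps;\Theta)H(T)}$.

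Sum \eqref{EqLink} over $k<m$ and let $m\to\infty$. Then $\E\ip{\eps}{R_m}\to\E\ip{\eps}{A}$, and the limit superior of the sum is at most $\frac{21}2\sum_{k\geqslant0}t_kH(t_k)$. By \eqref{EqScale}, this is at most $21\int_T^\infty H$, which completes the proof.

\section{Proof of Lemma~\ref{LemLower}}\label{AppLower}

The subscripts $\rho$ and $w$ are omitted from $J_\rho$, $V_\rho$, $\mu_w$, and $\varphi_w$. Note that $J(t)=I(\Theta;Y_t)$. The relative entropy between two Cauchy laws of scale $t$ whose centers differ by $u$ is \cite{chyzak}
\begin{equation}
k_t(u)=\log\left(1+\frac{u^2}{4t^2}\right),\qquad\text{and}\qquad-\frac{\partial}{\partial t}k_t(u)=\frac2t\,\delta_t(u).
\end{equation}
By \eqref{EqComp}, $J(t)\leqslant\sum_i\E k_t(A_i)$. Thus, $J$ is finite and tends to zero at infinity. The proof has four parts.

\subsection{Proof of \eqref{EqLowA}}

Let $\Theta^*$ be a conditionally independent copy of $\Theta$ given $Y_t$. It has law $\rho$, and $I(\Theta;\Theta^*)\leqslant J(t)$. Take for $\kappa$ in \eqref{EqVar} the law of $\Theta^*$ given $\Theta$. Since $\min\{1,u^2/(4t^2)\}\leqslant2\delta_t(u)$,
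\begin{equation}
\int h_\rho(\theta,2t)\dd\rho(\theta)\leqslant I(\Theta;\Theta^*)+\E\,d_{2t}(\Theta,\Theta^*)\leqslant J(t)+2\sum_i\Var_t(A_i|Y_t)\leqslant J(t)+2V(t).
\end{equation}

\subsection{Decay of the Information}

For $0<t<s$, couple the observations so that $Y_s$ is $Y_t$ plus independent Cauchy noise of scale $s-t$. Given $Y_s$, the channel from $A$ to $Y_t$ is memoryless. Therefore,
\begin{align}
0\leqslant J(t)-J(s)=I(A;Y_t|Y_s)&\leqslant\sum_iI(A_i;Y_{t,i}|Y_s)\nonumber\\
&=\sum_i\Big(I(A_i;Y_{t,i}|Y_s^{-i})-I(A_i;Y_{s,i}|Y_s^{-i})\Big).\label{EqTensor}
\end{align}
Let $U$ be an integrable real variable, $C_0$ an independent standard Cauchy variable, and $u$ a real number. By \eqref{EqComp},
\begin{equation}
I(U;U+tC_0)=\E k_t(U-u)-\KL{P_{U+tC_0}}{P_{u+tC_0}}.
\end{equation}
By data processing, the last relative entropy is nonincreasing in $t$. Hence,
\begin{equation}
I(U;U+tC_0)-I(U;U+sC_0)\leqslant\E\big[k_t(U-u)-k_s(U-u)\big]\leqslant\frac{2(s-t)s^2}{t^3}\,\E\delta_s(U-u),
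\end{equation}
where the second step uses $\delta_\tau\leqslant(s/t)^2\delta_s$ for $\tau\in[t,s]$. Apply this with the conditional law of $A_i$ given $Y_s^{-i}$, and average $u$ over the same law. Then \eqref{EqTensor} gives $J(t)-J(s)\leqslant2(s-t)s^2V(s)/t^3$.

Since $V\leqslant n$, the function $J$ is locally Lipschitz, and $-sJ'(s)\leqslant2V(s)$ wherever it is differentiable. As $J(\infty)=0$, Tonelli's theorem yields, for all $T>0$,
\begin{equation}\label{EqDecay}
TJ(T)+\int_T^\infty J=\int_T^\infty-sJ'(s)\dd s\leqslant2\int_T^\infty V .
\end{equation}

\subsection{Guessing the Sign of the Noise}

Let $C_i^+$ and $C_i^-$ be the positive and negative parts of $C_i$. This part shows that
\begin{equation}\label{EqSign}
2\,\E\min\big\{\E[C_i^+|Y_t],\ \E[C_i^-|Y_t]\big\}\geqslant\frac1\pi\Var_t(A_i|Y_t^{-i}).
\end{equation}
Condition on $Y_t^{-i}$, and let $U$ and $U^*$ be independent with the conditional law of $A_i$. Let $f(u)=\max\{u,0\}/(\pi(t^2+u^2))$. By Bayes' rule, the conditional value of the left-hand side of \eqref{EqSign} is
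\begin{equation}\label{EqSignB}
2\int\min\{\E f(y-U),\ \E f(U-y)\}\dd y\geqslant\E\int\min\{f(y-U)+f(y-U^*),\ f(U-y)+f(U^*-y)\}\dd y,
\end{equation}
where the inequality follows from the concavity of the minimum. Let $\Delta=|U-U^*|$. Restricting $y$ to the interval between $U$ and $U^*$ bounds the last integral from below by $\int_0^\Delta\min\{f(u),f(\Delta-u)\}\dd u$.

Suppose that $0<u\leqslant v$ and $u+v=\Delta$. Then $u^2\leqslant uv\leqslant\Delta^2/4$, and so $u(t^2+v^2)\leqslant v(t^2+\Delta^2/4)$. Hence, both $f(u)$ and $f(v)$ are at least $u/(\pi(t^2+\Delta^2/4))$. Since $\int_0^\Delta\min\{u,\Delta-u\}\dd u=\Delta^2/4$, the right-hand side of \eqref{EqSignB} is at least $\E\delta_t(\Delta)/\pi$. Averaging over $Y_t^{-i}$ proves \eqref{EqSign}.

\subsection{Proof of \eqref{EqLowB}}

By \eqref{EqRev}, it can be assumed that $\KL{\rho}{\mu}<\infty$. Take $Y_t=A+tC$ with the same $C$ for all $t$, and realize $\eps_i$ as the sign of $C_i$. Thus, $\eps$ is independent of $A$. Define
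\begin{equation}
\Phi_t(\theta)=\|Y_t-A\|_1-\|Y_t-a(\theta)\|_1,\qquad F_t=\lambda\log\int e^{\Phi_t/\lambda}\dd\mu .
\end{equation}
Since $|\Phi_t(\theta)|\leqslant\|a(\theta)-A\|_1$, the variable $F_t$ is integrable by \eqref{EqTilt}. Entry by entry,
\begin{equation}
\Phi_t(\theta)=\ip{\eps}{a(\theta)-A}-2\sum_i\max\big\{0,\ \eps_i(a_i(\theta)-A_i)-t|C_i|\big\}.
\end{equation}
Hence, $\Phi_t(\theta)$ increases to $\ip{\eps}{a(\theta)-A}$ as $t\to\infty$, and the limit $F_\infty$ has expectation $\lambda\varphi$. Both $\Phi_t(\theta)$ and $F_t$ are Lipschitz in $t$, with constant $2\|C\|_1$. By dominated convergence, the left derivative of $F_t$ is
\begin{equation}\label{EqDer}
2\sum_i\int|C_i|\,\mathbf 1\big\{\eps_i(a_i(\theta)-Y_{t,i})\geqslant0\big\}\dd\kappa_t(\theta),\qquad
\mathrm{d}\kappa_t(\theta)\propto e^{-\|Y_t-a(\theta)\|_1/\lambda}\dd\mu(\theta).
\end{equation}

The probability measure $\kappa_t$ is a function of $Y_t$ alone. For fixed $\theta$ and $Y_t$, the integrand in \eqref{EqDer} is at least $C_i^+$ if $a_i(\theta)\geqslant Y_{t,i}$, and at least $C_i^-$ otherwise. Conditioning on $Y_t$ and using \eqref{EqSign} shows that \eqref{EqDer} has expectation at least $V(t)/\pi$. By Tonelli's theorem, for all $T>0$,
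\begin{equation}\label{EqArea}
\lambda\varphi-\E F_T\geqslant\frac1\pi\int_T^\infty V .
\end{equation}

To bound $F_T$ from below, apply \eqref{EqDV} with the law of $\Theta$ given $Y_T$. If $\Theta^*$ is a conditionally independent copy of $\Theta$ given $Y_T$, then $\Phi_T(\Theta^*)$ is integrable and changes sign when $\Theta$ and $\Theta^*$ are exchanged. Its expectation is therefore zero, and \eqref{EqComp} gives $\E F_T\geqslant-\lambda J(T)-\lambda\KL{\rho}{\mu}$. Together with \eqref{EqArea} and \eqref{EqRev}, this yields
\begin{equation}
\int_T^\infty V\leqslant\pi\lambda\,\E\KL{\rho}{P_{w^\eps}}+\pi\lambda J(T).
\end{equation}
Finally, by \eqref{EqDecay},
\begin{equation}
\int_T^\infty(J+2V)\leqslant4\int_T^\infty V-TJ(T)\leqslant4\pi\lambda\,\E\KL{\rho}{P_{w^\eps}}+(4\pi\lambda-T)J(T).
\end{equation}
The choice $T=4\pi\lambda$ completes the proof.

\section{Proof of Lemma~\ref{LemFixed}}\label{AppFixed}

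Write $\delta=\delta_t$. Let $Z=W^\eps$ and $Z'=W^{-\eps}$, let $\Theta$ be trained on $Z$, and let $Y=a(\Theta)+tC$ with independent Cauchy noise. Given all these variables, draw a model $B$ from the probability measure $\mathrm{d}\kappa_\Theta\propto e^{-\bar d_{2t}(\Theta,\cdot)}\mathrm{d}P_\Theta$. Let $\Lambda=\E\KL{\kappa_\Theta}{P_\Theta}$. By \eqref{EqVar},
\begin{equation}\label{EqFixA}
\Lambda+\E\,\bar d_{2t}(\Theta,B)=\int\bar h_{P_\Theta}(\theta,2t)\dd P_\Theta(\theta),\qquad
\E\,h_{P_\Theta}(\Theta,2t)\leqslant\Lambda+\E\,d_{2t}(\Theta,B).
\end{equation}
The model $B$ imitates $\Theta$ on fresh data points. It must be shown to imitate $\Theta$ on the training dataset as well.

Define the random function $u(\cdot)=(\ell(\Theta,\cdot)-\ell(B,\cdot))/(2n)$, so that $a_i(\Theta)-a_i(B)=u(X_i')-u(X_i)$. Let $Z_i''$ be a copy of $Z_i$ independent of everything else, and set
\begin{align}
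s_i&=\E\,\delta\big(u(Z_i)-u(Z_i')\big),& f_i&=\E\,\delta\big(u(Z_i'')-u(Z_i')\big),\nonumber\\
v_i&=\Var_t\big(u(X_i')-u(X_i)\,\big|\,W,Y^{-i},B\big),& \iota_i&=I(\eps_i;Y^{-i},B\,|\,W).
\end{align}
The main step is the inequality
\begin{equation}\label{EqOne}
s_i\leqslant108\,(f_i+v_i)+144\,\iota_i .
\end{equation}

\subsection{Proof of \eqref{EqOne}}

Fix $i$ and let $O=(W^{-i},Y^{-i},B)$. The variables $\eps_i$, $Z_i'$, and $(O,\Theta,Z_i)$ are mutually independent. Since $\eps_i$ is independent of $W$ and also of $O$,
\begin{equation}
\iota_i=I(\eps_i;O,X_i,X_i')=I(\eps_i;X_i,X_i'\,|\,O).
\end{equation}
All four quantities in \eqref{EqOne} are thus averages over $O$. It suffices to prove the inequality conditionally on $O$, and the same symbols are used for the conditional quantities.

Let $q$ and $p$ be the densities of $Z_i$ and $Z_i'$ given $O$, with respect to a common dominating measure. Let $\mathcal K_x$ be the law of $\Theta$ given $O$ and $Z_i=x$. Given $\eps_i=1$ and $\eps_i=-1$, the pair $(X_i,X_i')$ has the respective densities
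\begin{equation}
\alpha(x,x')=q(x)p(x'),\qquad\beta(x,x')=p(x)q(x').
\end{equation}
Let $\chi=\int(\sqrt q-\sqrt p)^2$. Since $\int\sqrt{\alpha\beta}=(\int\sqrt{pq})^2\leqslant\int\sqrt{pq}$, it holds that $\chi\leqslant\int(\sqrt\alpha-\sqrt\beta)^2$. The information $\iota_i$ is the average of the relative entropies of $\alpha$ and $\beta$ with respect to $\omega=(\alpha+\beta)/2$. Relative entropy dominates the squared Hellinger distance, and thus
\begin{equation}\label{EqHel}
\iota_i\geqslant\frac12\int(\sqrt\alpha-\sqrt\omega)^2+\frac12\int(\sqrt\beta-\sqrt\omega)^2\geqslant\frac14\int(\sqrt\alpha-\sqrt\beta)^2\geqslant\frac\chi4 .
\end{equation}

For given $(x,x')$, let $u$ and $u^*$ be the functions built from $B$ and from independent models with laws $\mathcal K_x$ and $\mathcal K_{x'}$. Let $\zeta$ and $\zeta^*$ be independent fresh points with density $p$. Define
\begin{equation}
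S=u(x)-u(\zeta),\qquad S^*=u^*(x')-u^*(\zeta^*),\qquad
\Delta=\big(u(x')-u(x)\big)-\big(u^*(x')-u^*(x)\big).
\end{equation}
Given $(X_i,X_i')=(x,x')$, two conditionally independent copies of $(\eps_i,\Theta)$ have opposite signs with probability $2\alpha\beta/(\alpha+\beta)^2$. On that event, their models have laws $\mathcal K_x$ and $\mathcal K_{x'}$. Therefore,
\begin{equation}\label{EqOpp}
v_i\geqslant\int\frac{\alpha\beta}{\alpha+\beta}\,\E\delta(\Delta)\geqslant\frac12\int\min\{\alpha,\beta\}\,\E\delta(\Delta).
\end{equation}
Next, observe that
\begin{equation}\label{EqSum}
S+S^*=\big(u(x')-u(\zeta)\big)+\big(u^*(x)-u^*(\zeta^*)\big)-\Delta .
\end{equation}
When $(x,x')$ has density $\alpha$, the point $x'$ is independent of $u$, so $\int\alpha\,\E\delta(u(x')-u(\zeta))=f_i$. Likewise, $\int\beta\,\E\delta(u^*(x)-u^*(\zeta^*))=f_i$. Let $\psi(x,x')=\E\delta(S+S^*)\in[0,1]$. The subadditivity of $\sqrt\delta$, \eqref{EqOpp}, and \eqref{EqSum} give
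\begin{equation}
\int\min\{\alpha,\beta\}\,\psi\leqslant3\,(f_i+f_i+2v_i).
\end{equation}

Let $\tilde q(x,x')=q(x)q(x')$. Pointwise,
\begin{equation}
\tilde q\leqslant2\min\{\alpha,\beta\}+2\big(\sqrt{\tilde q}-\sqrt\alpha\big)^2+2\big(\sqrt{\tilde q}-\sqrt\beta\big)^2,
\end{equation}
and each square integrates to $\chi$. Using \eqref{EqHel},
\begin{equation}\label{EqPairs}
\int\tilde q\,\psi\leqslant12\,(f_i+v_i)+16\,\iota_i .
\end{equation}
When $(x,x')$ has density $\tilde q$, the variables $S$ and $S^*$ are independent copies of $u(Z_i)-u(Z_i')$. Three such copies satisfy
\begin{equation}
2S_1=(S_1+S_2)+(S_1+S_3)-(S_2+S_3).
\end{equation}
Hence, $s_i\leqslant\E\delta(2S_1)\leqslant9\,\E\delta(S_1+S_2)=9\int\tilde q\,\psi$. Together with \eqref{EqPairs}, this proves \eqref{EqOne}.

\subsection{Summation over the Indices}

From $\delta(y)\leqslant\min\{1,y^2/(4t^2)\}\leqslant2\delta(y)$, it follows that
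\begin{equation}
\E\,d_{2t}(\Theta,B)\leqslant2\sum_is_i,\qquad\sum_if_i\leqslant\E\,\bar d_{2t}(\Theta,B).
\end{equation}
The value $a_i(B)$ is determined by $(W,B)$, and removing $B$ from the conditioning cannot decrease $\Var_t$. Since $\Theta$ has law $\nu_W$ given $W$, this shows that $\sum_iv_i\leqslant\E V_{\nu_W}(t)$.

The signs $\eps_i$ are independent given $W$. Moreover, $\eps$, $Y$, and $B$ are independent given $(W,\Theta)$. Thus,
\begin{equation}
\sum_i\iota_i\leqslant I(\eps;Y,B|W)\leqslant I(\Theta;Y|W)+I(\Theta;B|W)\leqslant\E J_{\nu_W}(t)+\Lambda,
\end{equation}
where the last step uses \eqref{EqComp}. Summing \eqref{EqOne} and substituting in \eqref{EqFixA} gives
\begin{equation}
\E\,h_{P_\Theta}(\Theta,2t)\leqslant289\,\Lambda+216\,\E\,\bar d_{2t}(\Theta,B)+216\,\E V_{\nu_W}(t)+288\,\E J_{\nu_W}(t).
\end{equation}
The equality in \eqref{EqFixA} completes the proof.

\section{Proof of Theorem~\ref{ThmRef}}\label{AppRef}

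Write $\mu=\mu_w$, and note that $\Gamma_w(\gamma)=\inf_\rho\lambda\log\int e^{\gamma\sfC_\rho/\lambda}\dd\mu$. For every $\rho$, inequality \eqref{EqDV}, Theorem~\ref{ThmPair}, and \eqref{Eqg} give
\begin{equation}
\lambda\log\int e^{\gamma_2\sfC_\rho/\lambda}\dd\mu\geqslant90\int\sfC_\rho\dd\nu_w-\lambda\KL{\nu_w}{\mu}\geqslant\tfrac32g(w)-\tfrac12g(w).
\end{equation}
Hence, $g(w)\leqslant\Gamma_w(\gamma_2)$.

If $\KL{\rho}{\mu}<\infty$, then $\int\|a\|_1\dd\rho<\infty$ by \eqref{EqDV} and \eqref{EqTilt}. Since $64\pi^2\gamma_1<1$, it follows from \eqref{EqLowC}, \eqref{EqRev}, and \eqref{Eqg} that $\Xi_w\leqslant\lambda\varphi_w\leqslant g(w)$.

It remains to prove that $\Gamma_w(\gamma_1)\leqslant\Xi_w$. Let $c=\gamma_1/\lambda$, $N(\rho)=\int e^{c\sfC_\rho}\dd\mu\geqslant1$, and $N^\star=\inf_\rho N(\rho)$. Jensen's inequality, the bound $d_t(\theta,\cdot)\leqslant2d_t(\theta,\theta')+2d_t(\theta',\cdot)$, and the identity $\int_0^\infty\min\{1,u^2/t^2\}\dd t=2|u|$ give
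\begin{equation}\label{EqEnv}
\sfC_\rho(\theta)\leqslant2\int\|a(\theta)-a(\theta')\|_1\dd\rho(\theta'),\qquad
\sfC_\rho(\theta)\leqslant4\|a(\theta)-a(\theta')\|_1+2\sfC_\rho(\theta').
\end{equation}
The first inequality, applied to a point mass, and \eqref{EqTilt} show that $N^\star<\infty$.

Let $0<\alpha<1$. Choose $\rho$ with $N(\rho)\leqslant N^\star+\alpha^2$, and let $\mathrm{d}\tau=e^{c\sfC_\rho}\mathrm{d}\mu/N(\rho)$. Below, the constants $K_j$ are finite and do not depend on $\alpha$. By Jensen's inequality, $c\int\sfC_\rho\dd\mu\leqslant\log(N^\star+1)$. Averaging the second inequality in \eqref{EqEnv} over $\theta'\sim\mu$ then gives $\sfC_\rho\leqslant4\|a\|_1+K_1$. Since $4c<1/\lambda$, \eqref{EqTilt} implies that $\KL{\tau}{\mu}<\infty$ and $\int\|a\|_1\dd\tau\leqslant K_2$. By the first inequality in \eqref{EqEnv}, both $\sfC_\rho$ and $\sfC_\tau$ are therefore bounded by the function $E=4\|a\|_1+K_3$, which satisfies
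\begin{equation}\label{EqEnvB}
\int E^2e^{cE}\dd\mu<\infty .
\end{equation}

The map $\rho\mapsto\sfC_\rho(\theta)$ is convex. Hence, Taylor's formula and \eqref{EqEnvB} yield
\begin{equation}
N^\star\leqslant N\big((1-\alpha)\rho+\alpha\tau\big)\leqslant\int e^{c\sfC_\rho+\alpha c(\sfC_\tau-\sfC_\rho)}\dd\mu
\leqslant N(\rho)\left(1+\alpha c\int(\sfC_\tau-\sfC_\rho)\dd\tau\right)+K_4\alpha^2 .
\end{equation}
It follows that $c\int(\sfC_\rho-\sfC_\tau)\dd\tau\leqslant(1+K_4)\alpha$. By the case of equality in \eqref{EqDV},
\begin{equation}
\log N^\star\leqslant\log N(\rho)=c\int\sfC_\rho\dd\tau-\KL{\tau}{\mu}\leqslant\frac{\Xi_w}\lambda+(1+K_4)\alpha .
\end{equation}
Letting $\alpha\to0$ completes the proof.

\section{Proof of Theorem~\ref{ThmPop}}\label{AppPop}

Let $\Delta_Z=\sfL-\sfL_Z$. This function is bounded by $b$ and has mean zero at each model. Then $\mathrm{d}P_Z\propto e^{\Delta_Z/\lambda}\mathrm{d}\mu$, and $\bar\varphi=\E\log\int e^{\Delta_Z/\lambda}\dd\mu\geqslant0$. As in \eqref{EqRev} and \eqref{Eqg},
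\begin{equation}\label{EqPopId}
\E\KL{\rho}{P_Z}=\KL{\rho}{\mu}+\bar\varphi,\qquad
\sfG=\E\Delta_Z(\Theta)=\lambda\big(I(Z;\Theta)+\KL{P_\Theta}{\mu}+\bar\varphi\big).
\end{equation}

\subsection{Lower Bounds}

Average \eqref{EqLowC} over $W$, and use Lemma~\ref{LemScale} and $128\pi^2\gamma_1<1$. For every $\rho$, this gives
\begin{equation}
\gamma_1\int\bar\sfC_\rho\dd\rho\leqslant\lambda\KL{\rho}{\mu}+\lambda\bar\varphi .
\end{equation}
By \eqref{EqPopId}, the choice $\rho=P_\Theta$ proves the lower bound in \eqref{EqPopA}. Taking the supremum over $\rho$ proves that $\bar\Xi\leqslant\sfG$. The inequality $\bar\Gamma(\gamma_1)\leqslant\bar\Xi$ follows from the argument after \eqref{EqEnvB}, with the constant function $E=b^2/(n\lambda)$. This function bounds every $\bar\sfC_\rho$, because $\sigma\leqslant b$.

\subsection{Upper Bounds}

The difference $\Delta_Z(\theta)-\Delta_Z(\theta')$ is a sum of $n$ independent centered terms. Each has variance $\sigma^2(\theta,\theta')/n^2$ and absolute value at most $2b/n\leqslant\lambda/2$. Since $e^y\leqslant1+y+y^2$ for $|y|\leqslant1$, inequality \eqref{EqDV} shows that all random models $B$ and $B'$ and all $s\geqslant\lambda/2$ satisfy
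\begin{equation}\label{EqBern}
\E\big[\Delta_Z(B)-\Delta_Z(B')\big]\leqslant s\,I(Z;B,B')+\frac{\E\sigma^2(B,B')}{ns}.
\end{equation}

Fix $\rho$, and let $H(t)=\E\bar h_\rho(\Theta,t)$, $M=\int_\lambda^\infty H$, and $t_k=2^k\lambda$. Draw $\Theta_0,\ldots,\Theta_{m-1}$ as in Appendix~\ref{AppUpper}, with $\bar d_t$ in place of $d_t$, and let $\Theta_m$ be a fixed model. Let $I_k=I(\Theta;\Theta_k)$ and $E_k=\E\sigma^2(\Theta,\Theta_k)/(2nt_k^2)$. Then $I_k+E_k\leqslant H(t_k)$ for $k<m$. Also, $I_m=0$, $\E\Delta_Z(\Theta_m)=0$, and $t_mE_m\to0$.

The triangle inequality for $\sigma$ gives $\E\sigma^2(\Theta_k,\Theta_{k+1})/n\leqslant10t_k^2(E_k+E_{k+1})$. Hence, \eqref{EqBern} with $s=\sqrt{10}\,t_k$ yields
\begin{equation}
\E\big[\Delta_Z(\Theta_k)-\Delta_Z(\Theta_{k+1})\big]\leqslant\sqrt{10}\,t_k\,(I_k+E_k+I_{k+1}+E_{k+1}).
\end{equation}
By \eqref{EqScale}, the sum of these terms over $k<m$ has limit superior at most $3\sqrt{10}\,M\leqslant10M$. For the remaining term, \eqref{EqBern} with $s=\lambda/2$, \eqref{EqPopId}, and \eqref{EqScale} give
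\begin{equation}
\E\big[\Delta_Z(\Theta)-\Delta_Z(\Theta_0)\big]\leqslant\tfrac\lambda2I(Z;\Theta)+4\lambda E_0\leqslant\tfrac12\sfG+4M .
\end{equation}
Thus, $\sfG\leqslant28M$, which proves the upper bound in \eqref{EqPopA}. Finally, by \eqref{EqDV} and \eqref{EqPopId},
\begin{equation}
\lambda\log\int e^{\gamma_2\bar\sfC_\rho/\lambda}\dd\mu\geqslant90M-\lambda\KL{P_\Theta}{\mu}\geqslant3\sfG-\sfG\geqslant\sfG .
\end{equation}
Taking the infimum over $\rho$ completes the proof.

\end{document}
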